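# The Growth of RDF Triplestore Schemas under Inference Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference rules change the kind of data that a triplestore can hold, so its schema must be extended with their consequences. Pareti et al. showed how to compute this extension for schemas made of triple patterns with wildcards, under positive rules that repeat no variable in their consequents. In this paper we ask how large the extension has to be. We show that, for every such rule set, the smallest consequence of a schema with $n$ patterns has worst-case size $\Theta(n)$, $\Theta(n^{3/2})$, $\Theta(n^2)$ or $\Theta(n^3)$. All four rates occur among rule sets that enlarge ordinary graphs only linearly. Recognising linear growth and recognising subquadratic growth are both $\Pi_2^p$-complete. Telling quadratic from cubic growth is undecidable when consequents may have variable predicates, although the growth rate on graphs is computable. For relational schemas of arity at most $k$ and rational $\gamma\ge1$, growth $O(n^\gamma)$ is decidable exactly when $\gamma<2$ or $\gamma\ge k$.

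## 1 Introduction

Monitoring systems use rules to turn sensor readings into facts that people can act on, such as the fact that a worker has entered a closed tunnel. The operator of such a system needs to know what the rules could infer from any data that the sensors might deliver. Pareti, Konstantinidis, Norman and Şensoy [10] describe the possible data by a *triplestore schema*, a list of triple patterns with wildcards. They describe the possible inferences by a second schema, the *schema consequence*. They compute it either on a *critical instance*, whose size can be cubic in that of the schema, or on a *sandbox graph*, which is no larger than the schema.

A small sandbox does not guarantee a small result, and it is the result that has to be stored and inspected. We therefore ask: *given a set of rules, how fast does the smallest schema consequence grow with the schema, and can this rate be determined from the rules?*

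We work in the setting of [10]. Rules are positive and possibly recursive, create no new constants, and repeat no variable in a triple of the consequent. Input schemas are arbitrary, so they may mention the predicates that the rules derive.

For ordinary databases, the corresponding question is answered by fractional edge covers, both for joins [2, 6] and for recursive rules [5]. Wildcards change the picture in two opposite ways. They let patterns combine that would not join as data, which enlarges the output. They also let one output pattern subsume many others, which shrinks it. Size bounds for ordinary databases account for neither effect.

We show that an exact exponent still exists, and that it is $1$, $3/2$, $2$ or $3$. The first two cases can be recognised by testing schemas no larger than a rule antecedent. No algorithm separates the last two. Thus it is undecidable whether the output can be of the same cubic order as the critical instance that the sandbox was designed to avoid. Finally, we show that the same boundary holds for relational schemas of every arity: each growth threshold below $2$ is decidable, and each non-trivial threshold from $2$ upwards is undecidable.

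## 2 Background

A *constant* is a URI or a literal, and there are infinitely many of each. A *triple* $[a,b,c]$ consists of a subject, a predicate and an object, of which only the object may be a literal. A *graph* is a set of triples. We write $const(\cdot)$ for the set of constants occurring in an expression.

A *rule* $A\to C$ consists of two finite sets of triples that may contain variables. Every variable of $C$ occurs in $A$, and none occurs twice in one triple of $C$. This includes all the rules of [10]. A mapping $m$ from variables to constants *fires* on a graph $I$ if $m(A)\subseteq I$ and $m(C)$ is a valid graph; it then *produces* the triples of $m(C)$. The closure $clos(I,R)$ is the least superset of $I$ that contains everything produced on it by the rules in $R$. Throughout, $R$ is a finite rule set and $K=const(R)$.

In a triplestore schema each variable occurs once, and a *no-literal set* lists the variables that must be instantiated by URIs. Since the names of these variables play no role, we write them as wildcards: $*$ stands for any URI, and $\circledast$, allowed only as an object, for any constant. A *pattern* is a triple that may contain wildcards, and is *ground* if it contains none. A *schema* $S$ is a finite set of patterns.

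We denote by $M(s)$ the set of triples that instantiate pattern $s$, and by $M(S)$ the union of these sets over $s\in S$. The instances of $S$ are the subsets of $M(S)$. Pattern $s'$ *subsumes* $s$, written $s\sqsubseteq s'$, if $M(s)\subseteq M(s')$. This means that $s'$ is obtained from $s$ by replacing some entries with wildcards that cover them, so $const(s')\subseteq const(s)$.

Let $H$ be a hypergraph in which every vertex lies in an edge. Its *fractional edge cover number* $\rho^*(H)$ is the least total of non-negative edge weights that give each vertex weight at least $1$. By linear programming duality, it is also the greatest total of non-negative vertex weights that give each edge weight at most $1$. We use the following bound.

**AGM bound [2].** Let $Q$ be a set of tuples indexed by the vertices of $H$. If the projection of $Q$ on each edge has at most $N\ge1$ elements, then $|Q|\le N^{\rho^*(H)}$.

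## 3 Problem Description

Let $cl(S)=clos(M(S),R)$ be the set of triples that occur in the closure of some instance of $S$. A schema $S'$ is a *schema consequence* of $S$, in the sense of [10], exactly when $M(S')=cl(S)$.

We call a pattern $t$ *inferable* from $S$ if $M(t)\subseteq cl(S)$. It is *maximal* if, in addition, no other inferable pattern subsumes it. The set $Con(S)$ of maximal patterns is a schema consequence of $S$, and every schema consequence contains it (Lemma 1 in Appendix A). Its size is therefore a lower bound on the output of any algorithm. We define the growth of $R$ on schemas and on graphs as

$$G_R(n)=\max_{|S|\le n}|Con(S)|,\qquad G^0_R(n)=\max_{|I|\le n}|clos(I,R)|.$$

A finite graph $I$ is a schema with $Con(I)=clos(I,R)$, so $G^0_R\le G_R$.

As an example, suppose that a mine flags trespassers with the rule

$$[x,\texttt{:worksIn},y],\ [x,\texttt{:bannedFrom},y]\ \to\ [x,\texttt{:trespasses},y].$$

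This rule at most doubles the size of a graph. Now consider a schema which says that each of $n$ known workers may work anywhere, and that anyone may be banned from each of $n$ known areas:

$$S=\{[w_i,\texttt{:worksIn},*]: i\le n\}\ \cup\ \{[*,\texttt{:bannedFrom},a_j]: j\le n\}.$$

All $n^2$ triples $[w_i,\texttt{:trespasses},a_j]$ are maximal, so the growth on schemas is quadratic.

If we add the single pattern $[*,\texttt{:worksIn},*]$ to $S$, these triples are subsumed by the $n$ patterns $[*,\texttt{:trespasses},a_j]$, and the consequence shrinks to $2n+1$ patterns. Allowing more data can thus make the consequence smaller. For this reason we cannot find the worst case simply by running the rules on a most permissive instance.

## 4 Determining the Growth of the Schema Consequence

**The Width of a Pattern.** For $t\in Con(S)$, let $X(t)=const(t)\setminus K$. All these constants occur in $S$. Let $H(S,t)$ be the hypergraph with vertex set $X(t)$ and edges $const(s)\cap X(t)$, for $s\in S$. It records which constants of $t$ already appear together in the input.

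The *width* of $t$ is $\rho^*(H(S,t))$. It is at most $1$ exactly when some pattern of $S$ contains all of $X(t)$. In the example, $[w_i,\texttt{:trespasses},a_j]$ has width $2$. Let $w(R)$ be the largest width of a maximal pattern over all schemas, and let $w_0(R)$ be the largest over ground schemas.

**Theorem 1.** *For every rule set $R$, $G_R(n)=\Theta(n^{w(R)})$ and $G^0_R(n)=\Theta(n^{w_0(R)})$. Both exponents belong to $\{1,3/2,2,3\}$, and $w_0(R)$ is computable from $R$.*

Linear growth on graphs places no restriction on the growth on schemas.

**Theorem 2.** *For each $\gamma\in\{1,3/2,2,3\}$ there is a rule set with $w_0(R)=1$ and $w(R)=\gamma$.*

**Subquadratic Growth.** The definition of $w(R)$ ranges over infinitely many schemas and over derivations of any length. However, suppose that a maximal pattern brings together constants that no input pattern contains together. We can then move into the input every consequence that still keeps them apart, after which a single rule application brings them together.

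**Theorem 3.** *Let $n_A$ be the largest number of triples in an antecedent of $R$. If $w(R)>1$, then some schema with at most $n_A$ patterns has a maximal pattern of width greater than $1$. If $w(R)\ge2$, then some such schema has a maximal pattern of width at least $2$. Deciding whether $w(R)=1$ and deciding whether $w(R)<2$ are both $\Pi_2^p$-complete. Hardness holds even if every predicate in $R$ is a constant.*

If all consequents have constant predicates, as required in [11], then a maximal pattern outside $S$ has at most two constants outside $K$. In this case $w(R)\in\{1,2\}$, and Theorem 3 determines the growth completely.

**Quadratic or Cubic Growth.** The preceding argument does not extend to width $3$. A triple $[a,b,z]$ of width $2$ may bring $a$ and $b$ together, so moving it into the input can lower the width of later triples. Such triples behave like a private memory that the input cannot forge without cost.

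We use this memory to follow a path that spells a word. Reaching the end of the path produces a triple of width $3$. If the word belongs to a given context-free language, other rules produce a pattern that subsumes this triple.

**Theorem 4.** *Deciding whether $w(R)\le2$ is $\Pi^0_1$-complete, and hence undecidable. This holds even for rule sets with $w_0(R)=2$ in which each consequent is a single triple, possibly with a variable predicate.*

In particular, no computable function of $R$ bounds the size of the smallest schema that reveals cubic growth.

**Relational Schemas.** The same definitions apply to facts $P(c_1,\dots,c_j)$ over a finite relational signature. Here there are no literals, $*$ is the only wildcard, and no variable is repeated in an atom of a consequent. The growth is again $\Theta(n^{w(R)})$, but hypergraphs on more vertices have further cover numbers, such as $4/3$ and $5/3$.

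**Theorem 5.** *Fix an integer $k\ge1$ and a rational $\gamma\ge1$. The problem of deciding whether $G_R(n)=O(n^\gamma)$, given a relational rule set $R$ of arity at most $k$, is decidable if and only if $\gamma<2$ or $\gamma\ge k$.*

Theorem 4 does not follow from Theorem 5, because RDF provides only one ternary relation. All proofs are given in the appendix.

## 5 Related Work

Triplestore schemas and their consequences were introduced in [10], building on Marnette's critical instance [9], and were extended with existential constraints in [11]. These works give algorithms for computing a consequence. To our knowledge, the size of the smallest consequence has not been studied.

Atserias, Grohe and Marx [2] gave tight size bounds for joins, and Gottlob et al. [6] extended them to conjunctive queries. The closest result to ours is due to Fattebert et al. [5], who derive computable size bounds for recursive Datalog from integral and fractional edge covers. The part of Theorem 1 about graphs is a variant of their results, included for comparison. The proof of Theorem 1 uses the counting and product constructions of [2]; the additional point is that the product preserves maximality. Theorems 3–5 determine how much of the computability known for ordinary databases survives in the presence of wildcards.

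Wildcards are the *universal nulls* of Grahne and Moallemi [7], who show that first-order queries over them can be evaluated in polynomial time. They are also a special case of the intervals of Abo Khamis et al. [1], who show that Boolean joins over intervals can be harder than ordinary joins. These results concern the evaluation of non-recursive queries.

Our proofs borrow three ideas from the study of Datalog containment. Treating derived facts as input underlies Sagiv's test for uniform containment [12]. The encoding of grammars by rules is Shmueli's [13]. The use of monadic second-order logic on tree-like expansions is Courcelle's [3].

## 6 Conclusion

We have classified the worst-case size of the smallest schema consequence, and identified which growth thresholds can be decided from the rules. For RDF rules whose consequents have constant predicates, growth is linear or quadratic, and a test on small schemas tells which. With variable predicates two more rates appear, and cubic growth cannot be recognised. For relational schemas, decidability ends at the quadratic threshold.

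Our decision procedures rely on input schemas being allowed to mention derived predicates, and do not cover schemas restricted to a designated input vocabulary. We have also left open the exact complexity of the thresholds $1<\gamma<2$ for arities above three.

## References

1. Abo Khamis, M., Chichirim, G., Kormpa, A., Olteanu, D.: The complexity of Boolean conjunctive queries with intersection joins. In: PODS (2022)
2. Atserias, A., Grohe, M., Marx, D.: Size bounds and query plans for relational joins. SIAM J. Comput. 42(4) (2013)
3. Courcelle, B.: Recursive queries and context-free graph grammars. Theor. Comput. Sci. 78(1) (1991)
4. Courcelle, B., Engelfriet, J.: Graph Structure and Monadic Second-Order Logic. Cambridge University Press (2012)
5. Fattebert, C., Jiang, Z., Koch, C., Pichler, R., Wang, Q.: Size bound-adorned Datalog. Proc. ACM Manag. Data 4(2), Article 97 (2026)
6. Gottlob, G., Lee, S.T., Valiant, G., Valiant, P.: Size and treewidth bounds for conjunctive queries. J. ACM 59(3) (2012)
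7. Grahne, G., Moallemi, A.: Universal (and existential) nulls. arXiv:1803.01445 (2018)
8. Hopcroft, J.E., Ullman, J.D.: Introduction to Automata Theory, Languages, and Computation. Addison-Wesley (1979)
9. Marnette, B.: Generalized schema-mappings: from termination to tractability. In: PODS (2009)
10. Pareti, P., Konstantinidis, G., Norman, T.J., Şensoy, M.: Rule applicability on RDF triplestore schemas. arXiv:1907.01627 (2019)
11. Pareti, P., Konstantinidis, G., Norman, T.J., Şensoy, M.: SHACL constraints with inference rules. In: ISWC (2019)
12. Sagiv, Y.: Optimizing Datalog programs. In: Foundations of Deductive Databases and Logic Programming. Morgan Kaufmann (1988)
13. Shmueli, O.: Equivalence of Datalog queries is undecidable. J. Logic Programming 15(3) (1993)
14. Wrathall, C.: Complete sets and the polynomial-time hierarchy. Theor. Comput. Sci. 3(1) (1976)

## Appendix A: Proof of Theorem 1

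Apart from the list of four exponents, this appendix applies both to triples ($k=3$) and to relational facts of arity at most $k$. We say *fact* for both.

For a pattern $t$, let $\hat t$ be a fact obtained by replacing each $*$ with a fresh URI and each $\circledast$ with a fresh literal. *Fresh* means not occurring in $R$ or in any schema or pattern under discussion. Comparing positions shows that $\hat t\in M(s)$ if and only if $t\sqsubseteq s$.

The first lemma restates, in the form we need, the existence of schema consequences [10].

**Lemma 1.** *For every schema $S$:*

*(a) A pattern $t$ is inferable if and only if $\hat t\in cl(S)$.*

*(b) All constants of $Con(S)$ lie in $const(S)\cup K$, and $M(Con(S))=cl(S)$. Every schema $S'$ with $M(S')=cl(S)$ contains $Con(S)$.*

*(c) If $t\in Con(S)\setminus S$, then $\hat t\notin M(S)$, so $\hat t$ is produced by a rule.*

*(d) If $cl(S)\setminus M(S)$ is finite, then all its elements are maximal.*

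**Proof:** Call a constant *generic* if it lies outside $const(S)\cup K$. For a fact $u$, let $u^\circ$ be the pattern obtained by replacing generic URIs with $*$ and generic literals with $\circledast$. We show by induction on derivations that $u^\circ$ is inferable for every $u\in cl(S)$.

If $u\in M(s)$ with $s\in S$, then $u^\circ\sqsubseteq s$. Otherwise $u=m(c)$ for a rule $A\to C$, some $c\in C$, and a mapping $m$ that fires on earlier facts. Take any $u'\in M(u^\circ)$. The generic constants of $u$ stand at positions where $c$ has pairwise distinct variables. Changing $m$ on these variables gives a mapping $m'$ with $m'(c)=u'$.

The mapping $m'$ differs from $m$ only on variables with generic values, and gives a URI wherever $m$ does. Hence $m'(C)$ is valid, and for each $a\in A$ we have $m'(a)\in M(m(a)^\circ)\subseteq cl(S)$. So $u'\in cl(S)$.

(a) One direction is immediate, and the other follows from $t\sqsubseteq(\hat t)^\circ$.

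(b) If an inferable $t$ contains a generic constant, then $(\hat t)^\circ$ strictly subsumes it. So maximal patterns contain none, and there are finitely many of them. Every fact in $cl(S)$ is an inferable pattern, and so is subsumed by a maximal one. Finally, if $M(S')=cl(S)$ and $t\in Con(S)$, then $\hat t\in M(s)$ for some $s\in S'$. Thus $t\sqsubseteq s$, and $t=s$ by maximality.

(c) If $\hat t\in M(s)$ with $s\in S$, then $t=s$ in the same way.

(d) Suppose that an inferable $t$ strictly subsumes $u\in cl(S)\setminus M(S)$. Then $t$ has a wildcard, so we can choose $\hat t$ outside the finite set $cl(S)\setminus M(S)$. Hence $t\sqsubseteq s$ for some $s\in S$, which gives $u\in M(S)$, a contradiction. ∎

A *$K$-map* is a function on constants that moves only finitely many of them, fixes each element of $K$, and sends URIs to URIs. It acts on patterns by leaving wildcards unchanged.

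**Lemma 2.** *Let $\pi$ be a $K$-map with $\pi(S)\subseteq S'$, and let $t$ be inferable from $S$. Then $\pi(t)$ is inferable from $S'$. If moreover $\pi(t)\in Con(S')$, then $t\in Con(S)$.*

**Proof:** We have $\pi(M(S))\subseteq M(S')$. If $m$ fires on a graph, then $\pi\circ m$ fires on its image. So $\pi(cl(S))\subseteq cl(S')$. Choosing the fresh constants of $\hat t$ among those fixed by $\pi$, the first claim follows from Lemma 1(a). If an inferable $t'$ strictly subsumes $t$, then $\pi(t')$ is inferable from $S'$ and strictly subsumes $\pi(t)$. This proves the second claim. ∎

**Proof of Theorem 1:** Up to isomorphism there are finitely many hypergraphs on at most $k$ vertices, so $w(R)$ and $w_0(R)$ are attained. Both are at least $1$, as a schema consisting of one fact with fresh constants shows.

*Upper bound.* Let $|S|\le n$. For $t\in Con(S)$, list $X(t)$ as $x_1,\dots,x_j$ in order of first occurrence. The *type* of $t$ consists of $t$ and $H(S,t)$, with each $x_i$ replaced by $i$. The number of types is bounded independently of $S$, and $t$ is determined by its type and the tuple $(x_1,\dots,x_j)$.

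Fix a type with hypergraph $H$. For each edge $e$, the entries of $(x_i)_{i\in e}$ come from one pattern of $S$, so this subtuple takes at most $k^kn$ values. By the AGM bound, there are at most $(k^kn)^{\rho^*(H)}\le(k^kn)^{w(R)}$ patterns of this type.

*Lower bound.* Take $S$ and $t\in Con(S)$ of width $w(R)$. Let $(y_x)_{x\in X(t)}$ be non-negative vertex weights with total $w(R)$ and weight at most $1$ on each edge of $H(S,t)$. Given $N\ge1$, create $\lfloor N^{y_x}\rfloor$ fresh copies of each $x\in X(t)$. These are URIs if $x$ is a URI, and literals otherwise.

A *selector* $\sigma$ sends each $x\in X(t)$ to one of its copies and fixes all other constants. Let $S_N$ be the union of $\sigma(S)$ over all selectors. Each $s\in S$ has at most $N$ images, so $|S_N|\le N|S|$.

By Lemma 2, every $\sigma(t)$ is inferable from $S_N$. The $K$-map $\pi$ that sends copies to their originals satisfies $\pi(S_N)\subseteq S$ and $\pi(\sigma(t))=t$. By Lemma 2 again, $\sigma(t)\in Con(S_N)$. Distinct selectors give distinct patterns, so $|Con(S_N)|\ge2^{-k}N^{w(R)}$. Now take $N=\lfloor n/|S|\rfloor$.

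Since $S_N$ is ground when $S$ is, the same arguments give $G^0_R(n)=\Theta(n^{w_0(R)})$.

*The four values.* With at most two vertices, $\rho^*$ is $0$, $1$ or $2$. With three vertices it is $1$ if some edge contains them all. Otherwise it is $3/2$ if all three pairs are edges, $2$ if one or two pairs are, and $3$ if none is.

*Computing $w_0$.* Fix a fresh URI $\lambda$. For a fact $u$ and a hypergraph $H$ on $X=const(u)\setminus K$, let $I_H$ consist of all facts over $K\cup X\cup\{\lambda\}$ whose constants from $X$ lie within one edge of $H$.

If $u\in clos(I_H,R)$, then $w_0(R)\ge\rho^*(H(I_H,u))\ge\rho^*(H)$. Conversely, let $u\in clos(I,R)$ for a finite graph $I$, and let $H=H(I,u)$. Sending the constants of $I$ outside $K\cup X$ to $\lambda$ maps $I$ into $I_H$, so $u\in clos(I_H,R)$ by Lemma 2. Hence $w_0(R)$ is the largest $\rho^*(H)$ with $u\in clos(I_H,R)$. Up to renaming, there are finitely many pairs $(u,H)$ to test. ∎

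## Appendix B: Proof of Theorem 2

From now on, sans-serif names denote distinct URIs used by the rules. We abbreviate $[x,\mathsf p,y]$ to $\mathsf p(x,y)$, and $[x,\mathsf p,\mathsf o]$ to $\mathsf p(x)$. The symbols $a,b,c$ in example schemas are distinct URIs outside $K$.

**Proof:** For $\gamma=1$, take the empty rule set. For $\gamma=2$, take the rule of Section 3. Its consequent has a constant predicate, so $w(R)\le2$ by Lemma 1(c), and the example shows equality.

For $\gamma=3$, take the rule $[y,x,z],\mathsf p(x),\mathsf q(z)\to[x,y,z]$. It only exchanges the subject and predicate of existing triples, so $G^0_R(n)\le2n$. For $S=\{[b,*,*],\mathsf p(a),\mathsf q(c)\}$ we have $cl(S)\setminus M(S)=\{[a,b,b],[a,b,c]\}$. By Lemma 1(d), $[a,b,c]$ is maximal, and it has width $3$.

For $\gamma=3/2$, let $F=[\mathsf o,\mathsf o,\mathsf o]$ and take the rules

$$[y,x,z],\ \mathsf p(x,z),\ \mathsf q(y,z)\to[x,y,z],\qquad [y,x,z],\ F\to[x,y,z],$$

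$$[\mathsf o,y,z]\to F,\qquad[x,\mathsf o,z]\to F,\qquad\mathsf p(x,\mathsf o)\to F,\qquad\mathsf q(x,\mathsf o)\to F.$$

As before, $G^0_R(n)\le2n+1$. For $S=\{[b,a,*],\mathsf p(a,c),\mathsf q(b,c)\}$, the only triple outside $M(S)$ in the closure is $[a,b,c]$. It is maximal and has width $3/2$.

It remains to bound the width for an arbitrary $S$. Suppose first that $F\in cl(S)$. Then $S$, the patterns of $S$ with subject and predicate exchanged, and $F$ together form a schema consequence. By Lemma 1(b), all widths are at most $1$.

Suppose instead that $F\notin cl(S)$. Then no pattern of $S$ has a wildcard as subject or predicate, and the patterns with predicate $\mathsf p$ or $\mathsf q$ are ground. Only the first rule fires, and induction on derivations gives two properties:

- The subject and predicate of every triple in $cl(S)$ occur together in a pattern of $S$.
- The subject and object of every $\mathsf p$- or $\mathsf q$-triple in $cl(S)$ occur together in a pattern of $S$.

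Hence any two entries of a produced triple occur together in a pattern of $S$. By Lemma 1(c), all widths are at most $3/2$. ∎

## Appendix C: Proof of Theorem 3

An *$\ell$-witness* consists of a schema $S$, a pattern $t\in Con(S)$, and a non-empty set $Y\subseteq X(t)$ of size at most $\ell$ that is contained in no pattern of $S$. The next lemma holds for every arity.

**Lemma 3.** *If $R$ has an $\ell$-witness, then it has one whose schema has at most $n_A$ patterns. For fixed arity, the existence of an $\ell$-witness can be decided in $\Sigma_2^p$.*

**Proof:** Let $(S,t,Y)$ be a witness, and put $S_0=\{s\in Con(S):Y\not\subseteq const(s)\}$. Each pattern of $S$ is subsumed by a maximal pattern, which has no additional constants and so belongs to $S_0$. Thus $M(S)\subseteq M(S_0)\subseteq cl(S)$.

Since $t$ is maximal and not in $S_0$, we have $\hat t\in cl(S)\setminus M(S_0)$. So $M(S_0)$ is not closed under $R$, and some mapping $m$ fires a rule $A\to C$ on it and produces a fact $u\notin M(S_0)$.

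Choose $S'\subseteq S_0$ with $|S'|\le n_A$ and $m(A)\subseteq M(S')$. Then $u\in cl(S')\subseteq cl(S)$. Choose $t'\in Con(S')$ with $u\in M(t')$, and then $s\in Con(S)$ with $t'\sqsubseteq s$. Since $u\in M(s)$, we have $s\notin S_0$. Therefore $Y\subseteq const(s)\subseteq const(t')$, and $(S',t',Y)$ is a witness.

For fixed arity, inferability is in NP. Indeed, a derivation of $\hat t$ remains a derivation when its constants outside $const(S)\cup K\cup const(\hat t)$ are all sent to one fresh URI. Only polynomially many facts then remain, so we can guess the derivation.

To find a witness, we guess $S$ with at most $n_A$ patterns, together with $t$, $Y$ and a derivation of $\hat t$. We then check in coNP that none of the boundedly many patterns strictly subsuming $t$ is inferable. ∎

**Proof of Theorem 3:** For triples, a maximal pattern has width greater than $1$ exactly when it belongs to a $3$-witness. It has width at least $2$ exactly when it belongs to a $2$-witness. Lemma 3 therefore gives the size bounds and membership in $\Pi_2^p$.

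For hardness, we reduce from the truth of a formula $\Phi=\forall p_1\dots p_j\,\exists p_{j+1}\dots p_l\,\varphi$, where $\varphi$ is in 3-CNF with three distinct variables per clause. This problem is $\Pi_2^p$-complete [14]. We use a URI for each bit and for each string of three bits, and define two sets of triples.

- The ground set $T$ contains $\mathsf{pos}_{i,h}(\alpha,\alpha_h)$ for each clause $i$, each assignment $\alpha\in\{0,1\}^3$ that satisfies it, and each $h\le3$.
- The set $B$ contains $\mathsf{val}_f(v_f)$ for each $f\le j$. It also contains $\mathsf{pos}_{i,h}(u_i,v_f)$ whenever $p_f$ is the $h$-th variable of clause $i$. Here $u_i$ and $v_f$ are variables.

The rules, for all $f\le j$, are:

1. $\mathsf e_f(x,\mathsf o)\to\mathsf{val}_f(\mathsf 1)$ and $\mathsf e_f(\mathsf o,y)\to\mathsf{val}_f(\mathsf 0)$;
2. $T,\ \mathsf e_1(x,y),\dots,\mathsf e_j(x,y),\ \mathsf g(x,y),\ \mathsf U(y)\to\mathsf q(x,y)$;
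3. $B,\ \mathsf g(x,y)\to\mathsf q(x,y)$.

All predicates are constants, so $w(R)\in\{1,2\}$. We show that $\Phi$ is true if and only if $w(R)=1$.

⇒) Suppose that $\Phi$ is true and that $t\in Con(S)$ has width $2$. If $t\in S$, its width would be at most $1$. So by Lemma 1(c), $t=\mathsf q(a,b)$ is produced by rule 2 or 3, and no pattern of $S$ contains both $a$ and $b$.

We claim that $B$ has a match in $cl(S)$. This is immediate if rule 3 produced $t$. If rule 2 did, then $T\subseteq cl(S)$. Moreover each $\mathsf e_f(a,b)$ lies in $M(S)$, and comes from a pattern with a wildcard subject or object. So rule 1 produces $\mathsf{val}_f(\mathsf 0)$ or $\mathsf{val}_f(\mathsf 1)$ for every $f\le j$, and the truth of $\Phi$ gives a match of $B$.

The triple $\mathsf g(a,b)$ also comes from a pattern of $S$ with a wildcard subject or object. By rule 3, placing this wildcard at the same position of $t$ gives an inferable pattern. This contradicts maximality.

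⇐) Suppose that the assignment $\beta$ of $p_1,\dots,p_j$ has no satisfying extension. Let

$$S=T\cup\{\mathsf e_f(a,*):\beta_f=1\}\cup\{\mathsf e_f(*,b):\beta_f=0\}\cup\{\mathsf g(a,*),\ \mathsf U(b)\}.$$

Rule 1 produces exactly the triples $\mathsf{val}_f(\beta_f)$, so $B$ has no match. Rule 2 produces exactly $\mathsf q(a,b)$. By Lemma 1(d) this triple is maximal, and it has width $2$. ∎

## Appendix D: Proof of Theorem 4

**Proof:** We can enumerate all schemas and compute their maximal patterns, so the condition $w(R)\le2$ is in $\Pi^0_1$.

For hardness, let $\Gamma$ be a context-free grammar in Chomsky normal form over $\{0,1\}$, with start symbol $\mathsf Z$. Call $\Gamma$ *universal* if it generates every non-empty word. Universality is $\Pi^0_1$-complete, by the standard encoding of invalid Turing machine computations [8].

Let $\mathit{Err}$ be the ground triple $\mathsf{err}(\mathsf o)$. The rule set $R$ has four groups of rules, in which $\sigma$ ranges over $\{0,1\}$.

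*Parsing rules:*

- $\mathsf{next}_\sigma(x,y)\to\mathsf N(x,y)$, for each production $\mathsf N\Rightarrow\sigma$;
- $\mathsf N_1(x,y),\ \mathsf N_2(y,z)\to\mathsf N(x,z)$, for each production $\mathsf N\Rightarrow\mathsf N_1\mathsf N_2$;
- $\mathsf{Start}(x),\ \mathsf Z(x,y),\ \mathsf{End}(y)\to\mathit{Err}$;
- $\mathsf{Start}(x),\ \mathsf{End}(x)\to\mathit{Err}$.

*Walking rules:*

- (W1) $\mathsf V(y),\ \mathsf g(x,z),\ \mathsf{Start}(z)\to[x,y,z]$;
- (W2) $\mathsf V(y),\ \mathsf g(x,z),\ [x,y,z'],\ \mathsf{next}_\sigma(z',z)\to[x,y,z]$;
- (W3) $\mathsf V(y),\ \mathsf h(x,z),\ \mathsf U(z),\ [x,y,z'],\ \mathsf{End}(z')\to[x,y,z]$.

*Covering rules:*

- $\mathit{Err},\ \mathsf V(y),\ \mathsf g(x,z)\to[x,y,z]$;
- $\mathit{Err},\ \mathsf V(y),\ \mathsf h(x,z)\to[x,y,z]$.

*Alarm rules:*

- $\mathsf g(\mathsf o,z)\to\mathit{Err}$ and $\mathsf g(x,\mathsf o)\to\mathit{Err}$;
- $\mathsf V(y),\ [\mathsf o,y,z]\to\mathit{Err}$ and $[x,\mathsf o,z]\to\mathit{Err}$;
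- $\mathsf V(\kappa)\to\mathit{Err}$, for each URI $\kappa$ occurring in the preceding rules.

A *path* is a sequence $d_0,\dots,d_m$ such that $\mathsf{Start}(d_0)$, $\mathsf{End}(d_m)$ and triples $\mathsf{next}_{\sigma_i}(d_{i-1},d_i)$, for $1\le i\le m$, lie in $cl(S)$. If $\Gamma$ is universal and a path exists, then the parsing rules produce $\mathit{Err}$.

Only the walking and covering rules can produce a $\mathsf g$- or $\mathsf h$-triple. They copy its subject and object from an earlier $\mathsf g$- or $\mathsf h$-triple. Induction therefore gives:

(†) If $\mathsf g(x,z)$ or $\mathsf h(x,z)$ lies in $cl(S)$, then one of them lies in $M(S)$.

For ground $S$, it follows that every produced triple either has its predicate in $K$, or has its subject and object together in an input triple. Hence $w_0(R)\le2$. Applying (W1) to $\{\mathsf V(b),\mathsf g(a,c),\mathsf{Start}(c)\}$ shows that $w_0(R)=2$.

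We now show that $\Gamma$ is universal if and only if $w(R)\le2$.

⇒) Let $\Gamma$ be universal, and suppose that $t\in Con(S)$ has width $3$. Then $t=[a,b,c]$ for distinct constants outside $K$, no two of which occur in a common pattern of $S$. By Lemma 1(c), a walking or covering rule produces $t$. Hence $\mathsf V(b)\in cl(S)$.

*Case 1: $\mathit{Err}\in cl(S)$.* By (†), some $s\in S$ models $\mathsf g(a,c)$ or $\mathsf h(a,c)$. It cannot contain both $a$ and $c$, so its subject or object is a wildcard. By a covering rule, placing this wildcard at the same position of $t$ gives an inferable pattern. This contradicts maximality.

*Case 2: $\mathit{Err}\notin cl(S)$.* The covering rules never fire. No triple $\mathsf V(\kappa)$ with $\kappa\in K$ is present, so the walking rules produce only triples whose predicate lies outside $K$. Every $\mathsf g$-triple of $cl(S)$ therefore lies in $M(S)$. By the alarm rules, a pattern of $S$ that models a $\mathsf g$-triple has constants as its subject and object. It follows that $\mathsf g(a,c)\notin cl(S)$, so $t$ is produced by (W3).

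Next, no triple $[a,b,d]$ lies in $M(S)$. A pattern modelling it would have a wildcard subject or predicate. It would then also model $[\mathsf o,b,d]$ or $[a,\mathsf o,d]$, and an alarm rule would fire.

Consider the earliest round of the closure computation in which (W3) fires with $x=a$ and $y=b$. It uses triples $[a,b,d]$ and $\mathsf{End}(d)$. All triples with subject $a$ and predicate $b$ that exist before this round were produced by (W1) or (W2). Tracing $[a,b,d]$ back through (W2) therefore ends at an application of (W1), and yields a path. So $\mathit{Err}\in cl(S)$, a contradiction.

⇐) Suppose that $\Gamma$ does not generate $\sigma_1\dots\sigma_m$, where $m\ge1$. With distinct URIs $a,b,c,d_0,\dots,d_m$ outside $K$, let $S$ consist of

$$\mathsf V(b),\quad\mathsf U(c),\quad\mathsf h(a,*),\quad\mathsf{Start}(d_0),\quad\mathsf{End}(d_m),$$

$$\mathsf g(a,d_i)\ \ (0\le i\le m),\qquad\mathsf{next}_{\sigma_i}(d_{i-1},d_i)\ \ (1\le i\le m).$$

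The walking rules produce all the triples $[a,b,d_i]$, and then $[a,b,c]$. The parsing rules produce $\mathsf N(d_i,d_j)$ whenever $i<j$ and $\mathsf N$ generates $\sigma_{i+1}\dots\sigma_j$. These triples do not include $\mathsf Z(d_0,d_m)$, and no alarm rule fires, so nothing else is produced.

By Lemma 1(d), $[a,b,c]$ is maximal. No two of its constants occur in a common pattern of $S$, so it has width $3$. ∎

## Appendix E: Proof of Theorem 5

By Appendix A, $G_R(n)=O(n^\gamma)$ is equivalent to $w(R)\le\gamma$. This always holds if $\gamma\ge k$. We treat the other two ranges in turn.

### Decidability for $\gamma<2$

By Lemma 3 we can decide whether $R$ has a $2$-witness. If it has one, then giving weight $1$ to both elements of $Y$ shows that $w(R)\ge2>\gamma$. It remains to compute $w(R)$ when there is no $2$-witness.

The *treewidth* of a schema is that of the graph on its constants outside $K$ in which two constants are adjacent when they occur in a common pattern. Let $v$ be the largest number of variables in a rule.

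**Lemma 4.** *The value $w(R)$ is attained on a schema of treewidth at most $v+k$.*

**Proof:** Let $t\in Con(S)$ have width $w(R)$. Fix a derivation tree of $\hat t$ whose leaves lie in $M(S)$, and put $B=K\cup const(\hat t)$. We relabel the tree from the root down, replacing occurrences of constants outside $B$ by fresh copies. The root keeps the label $\hat t$.

Consider an inner node at which a rule $A\to C$ and a mapping $m$ produced $u=m(c)$, with $c\in C$, and suppose that $u$ has been relabelled $\tilde u$. Define a mapping $\tilde m$ as follows.

- If variable $x$ occurs in $c$, then $\tilde m(x)$ is the entry of $\tilde u$ at the unique position of $x$.
- Otherwise, $\tilde m(x)=m(x)$ if $m(x)\in B$, and $\tilde m(x)$ is a new copy of $m(x)$ if $m(x)\notin B$.

Constants of $K$ are never copied, so $\tilde m(c)=\tilde u$. We label the children with the facts of $\tilde m(A)$.

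At a leaf whose original label is modelled by $s\in S$, let $\tilde s$ be the new label with wildcards at the positions where $s$ has them. Let $\tilde S$ be the set of these patterns, and let $\pi$ send copies to their originals.

Then $\hat t\in cl(\tilde S)$ and $\pi(\tilde S)\subseteq S$. The fresh constants of $\hat t$ do not occur in $\tilde S$, so $t$ is inferable from $\tilde S$, and $t\in Con(\tilde S)$ by Lemma 2. Every edge of $H(\tilde S,t)$ is an edge of $H(S,t)$, so the width has not decreased.

Finally, give each node the bag consisting of $const(\hat t)$ and the values of its mapping $\tilde m$, or the constants of its label if it is a leaf. Omit the elements of $K$. Each copy is created at one node and passed down along tree edges, so these bags form a tree decomposition. Each has at most $v+k$ elements. ∎

We use the following result [4]. Consider monadic second-order logic extended with quantification over subsets of the relations of a structure. *Given a sentence of this logic and an integer $b$, it is decidable whether the sentence has a finite model of treewidth at most $b$.*

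The *shape* of a pattern is obtained by replacing each occurrence of a constant outside $K$ with a placeholder. There are finitely many shapes. We encode $S$ as a structure with universe $const(S)\cup K\cup\{\lambda\}$, where $\lambda$ is fresh and the elements of $K\cup\{\lambda\}$ are named. For each shape, a relation lists the tuples that fill its placeholders to give a pattern of $S$. For a shape without placeholders, this is a truth value.

For each $j\le k$ we add a relation $Q_j$. It holds the $j$-tuples over $const(S)\setminus K$ in which any two distinct entries occur in a common pattern of $S$. These relations are first-order definable and do not change the treewidth.

Call a schema $T$ a *clique schema* for $S$ if the placeholders of each of its patterns are filled by a tuple from the appropriate $Q_j$. Such a schema is specified by one subset of some $Q_j$, or one truth value, for each shape. Our logic can therefore quantify over clique schemas.

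Membership of a fact in $M(S)$ or $M(T)$ is unchanged when constants outside the universe are replaced by $\lambda$. So the condition

$$M(S)\subseteq M(T)\ \text{ and }\ M(T)\text{ is closed under }R\tag{‡}$$

need only be checked on the universe, where it is first-order expressible.

Every $T$ satisfying (‡) has $cl(S)\subseteq M(T)$. Since $R$ has no $2$-witness, $Con(S)$ is itself a clique schema satisfying (‡). Hence a pattern $t$ over $const(S)\cup K$ is inferable exactly when, for every clique schema $T$ satisfying (‡), the fact obtained by replacing the wildcards of $t$ with $\lambda$ lies in $M(T)$.

Thus inferability is expressible. So is maximality, because a pattern is subsumed by only boundedly many others. For each of the finitely many types from the proof of Theorem 1, we can now write a sentence saying that the structure encodes a schema with a maximal pattern of that type. We test each sentence for a model of treewidth at most $v+k$. By Lemma 4, the largest cover number among the types that pass is $w(R)$.

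### Undecidability for $2\le\gamma<k$

Here $k\ge3$. List the non-empty proper subsets of $\{1,\dots,k\}$ in order of non-decreasing size. The singletons have cover number $k>\gamma$, and the whole list has cover number $k/(k-1)\le\gamma$. So there is a prefix $H$ of the list, containing all singletons and followed by a set $Y$, such that

$$\rho^*(H)>\gamma\ge\rho^*(H\cup\{Y\}).$$

Fix $j\in Y$ and put $Y'=Y\setminus\{j\}$. We have $2\le|Y|\le k-1$ and $Y'\in H$.

Write $\bar x=(x_1,\dots,x_k)$, and write $\bar x_f$ for the subtuple indexed by $f$. Given a grammar $\Gamma$, take the parsing rules of Appendix D, now read as relational rules. Add the following rules, which use a relation $\mathsf E_f$ for each $f\in H$:

- (W1) $\mathsf E_{\{j\}}(x_j),\ \mathsf g(\bar x_{Y'},z),\ \mathsf{Start}(z)\to\mathsf P(\bar x_Y,z)$;
- (W2) $\mathsf E_{\{j\}}(x_j),\ \mathsf g(\bar x_{Y'},z),\ \mathsf P(\bar x_Y,z'),\ \mathsf{next}_\sigma(z',z)\to\mathsf P(\bar x_Y,z)$;
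- (W3) $\mathsf h(\bar x),\ \{\mathsf E_f(\bar x_f)\}_{f\in H},\ \mathsf P(\bar x_Y,z),\ \mathsf{End}(z)\to\mathsf T(\bar x)$;
- (C1) $\mathit{Err},\ \mathsf E_{\{j\}}(x_j),\ \mathsf g(\bar x_{Y'},z)\to\mathsf P(\bar x_Y,z)$;
- (C2) $\mathit{Err},\ \mathsf h(\bar x)\to\mathsf T(\bar x)$.

Add also alarm rules that produce $\mathit{Err}$ from any $\mathsf g$-, $\mathsf P$- or $\mathsf E_f$-fact with $\mathsf o$ in some position. All arities are at most $k$, and no rule produces $\mathsf g$-, $\mathsf h$- or $\mathsf E_f$-facts. We show that $\Gamma$ is universal if and only if $w(R)\le\gamma$.

⇒) Let $\Gamma$ be universal and let $t\in Con(S)\setminus S$, so that $\hat t$ is produced by a rule. Parsing facts and $\mathit{Err}$ have at most two entries, and hence width at most $2\le\gamma$. Two cases remain.

Suppose that $\hat t=\mathsf P(\bar a_Y,d)$. Then some $s\in S$ models $\mathsf g(\bar a_{Y'},d)$, and $\mathsf E_{\{j\}}(a_j)\in M(S)$. If $s$ had a wildcard at a position corresponding to a constant of $t$, an alarm rule would fire. Rule (C1) would then allow that constant to be replaced by a wildcard, contradicting maximality. So $s$ contains all the constants of $t$, except possibly $a_j$, and the width is at most $2$.

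Suppose that $\hat t=\mathsf T(\bar a)$. Then some $s\in S$ models $\mathsf h(\bar a)$. If $\mathit{Err}\in cl(S)$, rule (C2) and maximality show that $t$ has the same entries as $s$, so its width is at most $1$.

If $\mathit{Err}\notin cl(S)$, then $\hat t$ is produced by (W3). By the alarm rules, all $\mathsf E_f$- and $\mathsf P$-patterns of $S$ are ground. In particular $\mathsf E_f(\bar a_f)\in S$ for every $f\in H$. Trace the $\mathsf P$-fact used by (W3) back through (W2). The trace cannot end at (W1), since this would give a path and hence $\mathit{Err}$. So it ends at a fact $\mathsf P(\bar a_Y,d_0)\in S$.

Thus, for each $f\in H\cup\{Y\}$, the constants $\bar a_f$ occur in one pattern of $S$. Every fractional edge cover of $H\cup\{Y\}$ then induces one of $H(S,t)$, and the width is at most $\rho^*(H\cup\{Y\})\le\gamma$.

⇐) Suppose that $\Gamma$ does not generate $\sigma_1\dots\sigma_m$, where $m\ge1$. Take distinct constants $a_1,\dots,a_k,d_0,\dots,d_m$ outside $K$. Let $S$ contain:

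- the pattern $\mathsf h(*,\dots,*)$;
- the facts $\mathsf E_f(\bar a_f)$ for $f\in H$, and $\mathsf g(\bar a_{Y'},d_i)$ for $0\le i\le m$;
- the $\mathsf{Start}$, $\mathsf{End}$ and $\mathsf{next}$ facts of the path $d_0,\dots,d_m$ spelling this word.

The rules produce only the facts $\mathsf P(\bar a_Y,d_i)$, the fact $\mathsf T(\bar a)$, and finitely many parsing facts. They do not produce $\mathit{Err}$. By Lemma 1(d), $\mathsf T(\bar a)$ is maximal. Since $Y'\in H$, the non-empty edges of its hypergraph are exactly those of $H$. Its width is therefore $\rho^*(H)>\gamma$. ∎
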